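\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\CalDist}{\mathsf{CalDist}}
\newcommand{\LowerCalDist}{\mathsf{LowerCalDist}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\obv}{\mathrm{obv}}
\newcommand{\adp}{\mathrm{adp}}
\newcommand{\Samp}{\operatorname{Samp}}
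\newcommand{\pt}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Breaking the $\sqrt T$ Barrier for Online Smooth Calibration\\ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution of the smooth calibration error after $T$ rounds of binary forecasting. \citet{ji2026} proved that its minimax expectation is $\Theta(\sqrt T)$, whether the adversary is adaptive or oblivious. We show that against oblivious adversaries this cost can be confined to a rare event. There is a randomized forecaster whose error on every fixed outcome sequence is $\widetilde O(T^{8/17}\delta^{-4/17})$ with probability $1-\delta$. Against adaptive adversaries, the error is $\Omega(\sqrt T)$ except with probability $\exp(-\Omega(\sqrt T))$, so the two settings are polynomially separated. The separation begins exactly below the first moment: the minimax $L^\alpha$ norm of the error on fixed sequences has order $\sqrt T$ if and only if $\alpha\ge1$. For small $\delta$ we also prove an oblivious lower bound of $\Omega(\min\{(T/\delta)^{1/3},\sqrt T\})$ at confidence $1-\delta$. All results extend to calibration distance and lower calibration distance.
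\end{abstract}

\section{Introduction}
In the forecasting game of~\citet{foster1998}, a forecaster announces a probability $p_t\in[0,1]$ in each of $T$ rounds and then sees an outcome $x_t\in\{0,1\}$. Its forecasts are calibrated if the residuals $x_t-p_t$ cancel at every forecast value. The \emph{smooth calibration error}~\citep{kakade2008,blasiok2023} measures the failure of this condition while letting residuals at nearby values offset each other:
\[
\smCE(x,p)=\sup_{f\in\cF}\sum_{t=1}^T f(p_t)(x_t-p_t).
\]
Here $\cF$ consists of the $1$-Lipschitz functions $f:[0,1]\to[-1,1]$.

The expected error is well understood. An error of $O(\sqrt T)$ is achievable~\citep{qiao2024}, even deterministically~\citep{arunachaleswaran2025}. \citet{ji2026} matched this rate with an adaptive adversary that reacts to the cumulative residual. They then obtained the same bound for oblivious adversaries, which fix all outcomes in advance. So for the expected error, neither randomization nor adaptivity changes the rate.

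Their passage to oblivious adversaries has a notable feature. It runs the adaptive adversary against the forecaster's \emph{average} prediction and applies Jensen's inequality. The resulting sequence is hard for the average forecast, but the average may be far from every typical run. Moreover, the error can be as large as $T$, so an event of vanishing probability can account for an expectation of $\sqrt T$. We therefore ask:
\begin{center}
\emph{On a fixed outcome sequence, must the error be of order $\sqrt T$ in a typical run,\\ or only on average?}
\end{center}

We show that the answer is ``only on average''. One randomized forecaster has error $\widetilde O(T^{8/17})$ with probability $0.99$ on every fixed sequence. The failure probability can also be polynomially small: error $\widetilde O(T^{0.48})$ is achievable with probability $1-T^{-0.04}$. The same construction gives a polynomial improvement over $\sqrt T$ for the $L^\alpha$ norm of the error for every $\alpha<1$. Thus the first moment is the lowest one for which the oblivious bound of~\citet{ji2026} holds.

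We complement these results with two lower bounds. Against adaptive adversaries no improvement is possible, even with a small constant success probability. Against oblivious adversaries the exponent at high confidence is at least $1/3$. We do not determine the optimal exponent in $[1/3,8/17]$, and our forecaster is obtained through the minimax theorem, so we make no claim of efficiency. Table~\ref{tab:rates} collects the rates.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The symbols $O$, $\Omega$, $\Theta$ and $\lesssim$ suppress universal constants, and a subscript $\alpha$ allows dependence on $\alpha$. The symbol $\widetilde O$ also suppresses powers of $\log T$. The unit point mass at $u$ is denoted by $\pt u$.

\section{Related Work}

\paragraph{Smooth Calibration.}
\citet{kakade2008} showed that Lipschitz tests can be passed deterministically, and \citet{blasiok2023} related these tests to the distance from calibration. \citet{qiao2024} proved bounds of $O(\sqrt T)$ and $\Omega(T^{1/3})$ on the expected sequential error. We use three ideas from their work: reducing to a known outcome distribution, as in~\citet{hart2025}; cancelling past noise with slightly biased predictions; and preserving a residual by making all remaining outcomes equal. Our adaptive lower bound is a pathwise version of the analysis of~\citet{ji2026}, with their adversary unchanged. Our oblivious lower bound also builds on their moving outcome mean and their affine test. To our knowledge, the best previous guarantee for arbitrary fixed sequences at any fixed confidence was $O(\sqrt T)$.

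\paragraph{Adaptive and Oblivious Adversaries.}
For the classical $\ell_1$ calibration error, \citet{qiao2021} went beyond $\Omega(\sqrt T)$ with an adaptive adversary, and \citet{dagan2025} did so with an oblivious one. \citet{noarov2026} and \citet{zou2026} recently proved that the two kinds of adversary give the same exponent for the expected $\ell_1$ error. \citet{ji2026} reached the same conclusion for the expected smooth error. We show that this agreement fails for quantiles of the smooth error. Game values defined by tail probabilities were studied in general form by~\citet{rakhlin2011}.

\paragraph{Sampling and Rare Events.}
Our forecaster subsamples the terms of a telescoping sum, in the manner of multilevel Monte Carlo~\citep{giles2008,rhee2015}. It exploits the classical fact that a fair game can favor one player with probability tending to one~\citep{feller1945}. \citet{drucker2013} gave other examples in which private randomness permits high-confidence predictions about a fixed adversarial sequence.

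\begin{table}[t]
\centering
\caption{Minimax smooth calibration error under three criteria. Here $\delta$ is a small constant and $\alpha\in(0,1)$ is fixed. The $O(\sqrt T)$ entries follow from~\citet{qiao2024} and \citet{arunachaleswaran2025}. The same rates hold for $\LowerCalDist$ and $\CalDist$.}
\label{tab:rates}
\vspace{1ex}
\small
\begin{tabular}{lllll}
\toprule
Criterion & Adversary & Lower bound & Upper bound & Reference\\
\midrule
Expectation & either & $\Omega(\sqrt T)$ & $O(\sqrt T)$ & \citet{ji2026}\\
\midrule
Confidence $1-\delta$ & adaptive & $\Omega(\sqrt T)$ & $O(\sqrt T)$ & Theorem~\ref{thm:adaptive}\\[2pt]
 & oblivious & $\Omega(T^{1/3})$ & $\widetilde O(T^{8/17})$ & Theorems~\ref{thm:main}, \ref{thm:oblivious}\\
\midrule
$L^\alpha$ norm & adaptive & $\Omega_\alpha(\sqrt T)$ & $O(\sqrt T)$ & Theorem~\ref{thm:adaptive}\\[2pt]
 & oblivious & $\Omega_\alpha\big(T^{\frac12-\frac{1-\alpha}{2\alpha}}\big)$ & $\widetilde O_\alpha\big(T^{\frac12-\frac{1-\alpha}{34-18\alpha}}\big)$ & Theorem~\ref{thm:moments}\\
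\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
The horizon $T$ is known, and the error is evaluated after round $T$. A forecaster $\cA$ has a private random seed $\xi$, and its prediction $p_t$ is a function of $\xi$ and $x_{<t}=(x_1,\dots,x_{t-1})$. An adversary $\cB$ knows the strategy $\cA$ but not the seed. We distinguish two classes of adversaries.
\begin{itemize}[leftmargin=*]
\item An \emph{adaptive} adversary, $\cB\in\mathfrak B^{\adp}$, draws $x_t$ from a distribution that may depend on $(x_{<t},p_{<t})$.
\item An \emph{oblivious} adversary, $\cB\in\mathfrak B^{\obv}$, draws the whole sequence $x$ before play, independently of $\xi$.
\end{itemize}

\begin{definition}[Minimax quantiles and moments]
For $\diamond\in\{\adp,\obv\}$, $\delta\in(0,1)$ and $\alpha>0$, let
\begin{align*}
Q_T^\diamond(\delta)&=\inf\Big\{r\ge0:\ \text{some }\cA\text{ satisfies }\sup_{\cB\in\mathfrak B^\diamond}\PP_{\cA,\cB}\big(\smCE(x,p)>r\big)\le\delta\Big\},\\
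V_T^\diamond(\alpha)&=\inf_{\cA}\sup_{\cB\in\mathfrak B^\diamond}\big(\EE_{\cA,\cB}[\smCE(x,p)^\alpha]\big)^{1/\alpha}.
\end{align*}
\end{definition}

In the oblivious case, both suprema may be restricted to fixed sequences. The oblivious lower bound of~\citet{ji2026} reads
\begin{equation}\label{eq:jigu}
V_T^{\obv}(1)\ge\tfrac{9}{155}\sqrt T\qquad\text{for all }T\ge1.
\end{equation}

\begin{remark}[Distance-based measures]\label{rmk:distance}
The calibration distance $\CalDist(x,p)$ is the least value of $\sum_t|p_t-p'_t|$ over forecasts $p'$ that are perfectly calibrated for $x$. The lower calibration distance $\LowerCalDist(x,p)$ is the relaxation in which each $p'_t$ may be a distribution. If $p$ takes $m$ distinct values, then
\begin{equation}\label{eq:distances}
\tfrac12\smCE\le\LowerCalDist\le2\,\smCE,\qquad
\LowerCalDist\le\CalDist\lesssim\LowerCalDist+m,
\end{equation}
by \citet[Theorem~7.3]{blasiok2023} and \citet[Theorem~2]{qiao2024}. The deterministic forecaster of~\citet{arunachaleswaran2025} has $\CalDist\le2\sqrt T+1$, and hence $\smCE\le4\sqrt T+2$, on every sequence.
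\end{remark}

\section{Forecaster and Upper Bounds}\label{sec:upper}
Section~\ref{sec:forecaster} constructs the forecaster and Section~\ref{sec:guarantees} states its guarantees. By the minimax theorem (Lemma~\ref{lem:minimax}), we may assume that $x$ is drawn from a known distribution $P$ on $\{0,1\}^T$. Throughout, we write
\[
q_t=P(x_t=1\mid x_{<t}),\qquad \zeta_t=x_t-q_t.
\]

\subsection{The Two-Stage Sampling Forecaster}\label{sec:forecaster}
We first explain the design informally, ignoring logarithms. A \emph{level-$k$ cell} is an interval $[i2^{-k},(i+1)2^{-k})\subseteq[0,1)$ with $i$ an integer. Round $t$ \emph{visits} a cell if $q_t$ lies in it.

\paragraph{Repaying the Noise.}
Predicting $q_t$ for a block of $b$ rounds leaves a residual $z$ of order $\sqrt b$. The forecaster can repay it by adding $z/b$ to its predictions on the next $b$ visits to the level-$k$ cell where the residual sits. Two errors remain. Each repayment is misplaced by up to $2^{-k}$, which costs $2^{-k}T/\sqrt b$ in total. Also, the last residual in each cell is never repaid, which costs $2^k\sqrt b$. The product of these bounds is $T$, so no choice of $k$ and $b$ brings both below $\sqrt T$.

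\paragraph{Upgrading a Repayment.}
To \emph{upgrade} a repayment from level $k$ to level $k+1$, we add the finer repayment and subtract the coarser one. Call the upgrade \emph{closed} if the finer cell receives enough further visits to finish it, and \emph{open} otherwise. Closed upgrades reduce the misplacement, while open upgrades leave residuals unpaid. A forecaster that performed only the closed upgrades would have the misplacement of a fine level and the unpaid residual of a coarse level, and would beat $\sqrt T$. But whether an upgrade is closed depends on the future.

\paragraph{Sampling Twice.}
Let $\Samp(\rho)$ be the law of a variable that equals $1/\rho$ with probability $\rho$ and $0$ otherwise. We perform each upgrade with a random weight
\begin{equation}\label{eq:two-ways}
w=1+U(Z-1)=(1-U)+UZ.
\end{equation}
Here $U\sim\Samp(\rho)$ is shared by a group of upgrades in one cell, and $Z\sim\Samp(\pi)$ is drawn separately for each upgrade. The two expressions in~\eqref{eq:two-ways} serve the two kinds of upgrade.

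For closed upgrades, the terms $Z-1$ average out within each group, so the weights act like $1$. For open upgrades, the terms $1-U$ average out across groups. Each cell has only a few open upgrades, so with high probability $UZ=0$ for all of them, and their weights act like $0$. The forecaster thus treats the two kinds differently without ever telling them apart. Obliviousness is essential here, because the set of open upgrades must not depend on $U$ and $Z$.

\paragraph{The Construction.}
Let $T\ge2$ and $L=\lceil20\log T\rceil$. The target error is a parameter $R$ with
\begin{equation}\label{eq:range}
T^{8/17}\le R\le\sqrt T/L^2.
\end{equation}
Set
\[
b=\lceil R^{3/2}\rceil,\qquad k_0=\lceil\log_2R^{1/4}\rceil,\qquad k_1=\lceil\log_2(TR^{-7/4})\rceil,\qquad \ell=2^{-k_0},
\]
and, for $k_0\le k<k_1$,
\[
\rho_k=2^kR^{-1/2},\qquad \pi_k=2^{-k}TR^{-2},\qquad n_k=\lceil2^{-k}TR^{-3/2}\rceil.
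\]
The forecaster maintains the following objects.
\begin{itemize}[leftmargin=*]
\item \emph{Blocks.} A \emph{root cell} is a level-$k_0$ cell inside $[\ell,1-\ell)$. The visits to each root cell are divided, in order, into blocks of $b$ rounds. The last block may be incomplete. The noise of block $j$ is $z_j=\sum_{t\in j}\zeta_t$.
\item \emph{Anchors.} Each block $j$ other than the first in its root cell has an anchor $a_j=q_\tau$, where $\tau$ is a uniformly random round of the preceding block of that cell. Let $\cJ$ be the set of complete anchored blocks.
\item \emph{Windows.} For $j\in\cJ$ and $k_0\le k\le k_1$, the window $W_{j,k}$ consists of the first $b$ visits, after block $j$ ends, to the level-$k$ cell containing $a_j$. If fewer occur by round $T$, it consists of all of them. A window is \emph{full} if it has $b$ rounds.
\item \emph{Weights.} For $k_0\le k<k_1$, the blocks of $\cJ$ anchored in each level-$k$ cell are divided, in order, into \emph{level-$k$ groups} of $n_k$ blocks. The last group may be smaller. Draw $U_g\sim\Samp(\rho_k)$ for each such group $g$ and $Z_{j,k}\sim\Samp(\pi_k)$ for each $j\in g$. Set $w_{j,k}=1+U_g(Z_{j,k}-1)$.
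\end{itemize}
All random choices are independent. The shift in round $t$ is
\begin{equation}\label{eq:shift}
\beta_t=\sum_{j\in\cJ}\frac{z_j}{b}\Big[\ind\{t\in W_{j,k_0}\}+\sum_{k=k_0}^{k_1-1}w_{j,k}\big(\ind\{t\in W_{j,k+1}\}-\ind\{t\in W_{j,k}\}\big)\Big].
\end{equation}
Only blocks that ended before round $t$ contribute, so $\beta_t$ is known before $x_t$ is revealed. Algorithm~\ref{alg:main} summarizes the forecaster. Its predictions lie in $[0,1]$ because $\beta_t=0$ unless $q_t\in[\ell,1-\ell)$.

\begin{algorithm}[t]
\caption{Two-Stage Sampling Forecaster}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, target error $R$, outcome distribution $P$
\FOR{$t=1,\dots,T$}
\STATE Compute $q_t$; if it lies in a root cell, add $t$ to the current block of that cell
\STATE If $t$ starts a block other than the first of its cell, draw the anchor of this block
\STATE Compute $\beta_t$ from~\eqref{eq:shift}; predict $p_t=q_t+\beta_t$ if $|\beta_t|\le\ell$, and $p_t=q_t$ otherwise
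\STATE Observe $x_t$
\IF{$t$ completes an anchored block $j$}
\STATE Record $z_j$, assign $j$ to its groups, and draw the weights $w_{j,k}$ for $k_0\le k<k_1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bounds under Oblivious Adversary}\label{sec:guarantees}
Our main result is the following. It is proved in Appendix~\ref{app:upper}, together with the other results of this subsection.

\begin{theorem}[High-probability upper bound]\label{thm:main}
There is a universal constant $C$ with the following property. For every $T\ge2$ and $\delta\in(0,1)$, there is a randomized forecaster such that, for every $x\in\{0,1\}^T$,
\[
\PP\Big(\smCE(x,p)>C\,T^{8/17}\delta^{-4/17}\log^6T\Big)\le\delta.
\]
In particular, $Q_T^{\obv}(\delta)=\widetilde O(T^{8/17}\delta^{-4/17})$.
\end{theorem}

The bound is polynomially smaller than $\sqrt T$ whenever $\delta\ge T^{-c}$ for a constant $c<1/8$. Controlling the size of the error on the failure event gives a statement about moments.

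\begin{theorem}[The first moment is critical]\label{thm:moments}
For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, for all $T\ge2$,
\[
c_\alpha\,T^{\frac12-\frac{1-\alpha}{2\alpha}}\le V_T^{\obv}(\alpha)\le C_\alpha\,T^{\frac12-\frac{1-\alpha}{34-18\alpha}}\log^6T.
\]
For every $\alpha\ge1$, we have $V_T^{\obv}(\alpha)=\Theta(\sqrt T)$.
\end{theorem}

As $\alpha$ increases to $1$, the saving in the exponent is therefore of order exactly $1-\alpha$. Rounding the predictions at random to a grid transfers both theorems to the distance-based measures.

\begin{corollary}[Calibration distance]\label{cor:distance}
Theorems~\ref{thm:main} and~\ref{thm:moments} remain true, with different constants, when $\smCE$ is replaced by $\LowerCalDist$ or $\CalDist$.
\end{corollary}

\paragraph{Proof Overview.}
We compare Algorithm~\ref{alg:main} with the ideal forecaster that performs exactly the closed upgrades. Up to logarithms, the ideal forecaster has error $2^{k_0}\sqrt b+2^{-k_1}T/\sqrt b$. At level $k$, sampling adds $\sqrt{2^{-k}T/\pi_k}$ on the closed upgrades and $\sqrt{2^kb/\rho_k}$ on the open ones. Shifting the predictions costs $\sum_t\beta_t^2$, which is about $T/(b\rho_k\pi_k)$. Our parameters make each of these terms of order $R$.

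It remains to consider the event that an open upgrade has $UZ\ne0$. Its probability is at most of order $\sum_k2^k\rho_k\pi_k\lesssim T^2R^{-17/4}$, which gives the exponent $8/17$. This event contributes $\widetilde O(T/R)$ to the expected error. Since $T/R\ge\sqrt T$, there is no conflict with~\eqref{eq:jigu}.

\section{Adversaries and Lower Bounds}
This section gives two limits on Theorem~\ref{thm:main}. The proofs are in Appendices~\ref{app:adaptive} and~\ref{app:oblivious}. Both use the scores of the constant and affine tests,
\[
S_t=\sum_{i=1}^t(x_i-p_i),\qquad A_t=\sum_{i=1}^t(1/2-p_i)(x_i-p_i).
\]

\subsection{Adaptive Adversary}
Let $\cB_T$ be the adversary of~\citet{ji2026}. It has parameters $r=\sqrt T/3$ and $\lambda=1/(4r)$. It draws $x_t$ with mean $1/2+\lambda S_{t-1}$ until the first round in which $|S_t|\ge r$. Afterwards it plays only ones if that residual was positive, and only zeros otherwise.

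\begin{theorem}[Lower bound against adaptive adversaries]\label{thm:adaptive}
For every $T\ge1$ and every forecaster $\cA$,
\[
\PP_{\cA,\cB_T}\Big(\smCE(x,p)\ge\tfrac{3}{512}\sqrt T\Big)\ge1-\exp\Big(-\tfrac{3}{128}\sqrt T\Big).
\]
\end{theorem}

Hence $Q_T^{\adp}(\delta)$ and $V_T^{\adp}(\alpha)$ are of order $\sqrt T$ as $T\to\infty$, for every fixed $\delta\in(0,1)$ and $\alpha>0$. Together with Theorem~\ref{thm:main}, this gives
\[
Q_T^{\adp}(\delta)\ge T^{1/34-o(1)}\,Q_T^{\obv}(\delta)\qquad\text{for every fixed }\delta\in(0,1).
\]

\paragraph{Proof Overview.}
\citet{ji2026} show that $A_t+\lambda S_t^2/2$ grows in expectation. We observe that its fluctuations are controlled by $\sum_t(q_t-p_t)^2$, which also appears in its drift. A forecaster that creates large fluctuations must pay for them, and an exponential supermartingale makes this precise.

\subsection{Oblivious Adversary}

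\begin{theorem}[Lower bound against oblivious adversaries]\label{thm:oblivious}
There is a universal constant $c>0$ such that, for all $T\ge c^{-3}$ and $\delta\in(0,c]$,
\[
Q_T^{\obv}(\delta)\ge c\min\big\{(T/\delta)^{1/3},\sqrt T\big\}.
\]
\end{theorem}

In particular, the rate $\sqrt T$ returns once $\delta\le T^{-1/2}$. By~\eqref{eq:distances}, Theorems~\ref{thm:adaptive} and~\ref{thm:oblivious} also hold for both distance-based measures, with the error thresholds halved.

\paragraph{Proof Overview.}
The outcomes might become constant at any time. A forecaster with error at most $r$ at confidence $1-\delta$ must therefore have $|S_t|\le r$ with probability $1-2\delta$ in each round. We let the outcome mean follow the noise inside a narrow interval around $1/2$, and reset it whenever it leaves. While the residual is small, this gives the affine score a positive drift. The interval is narrow enough that the few remaining rounds cannot offset the drift.

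\section{Conclusion}
Adaptive and oblivious adversaries force the same rate for the expected smooth calibration error, but they force different rates for the typical error. On a fixed sequence, private randomness lets the forecaster move the $\sqrt T$ cost onto an event of polynomially small probability. This improves every quantile of fixed order and every moment below the first. It remains open to find the optimal exponent between $1/3$ and $8/17$, and to obtain an exponent below $1/2$ with an efficient forecaster.

\appendix
\section{Proofs of Main Results}
We begin with notation and three lemmas. The last of them analyzes Algorithm~\ref{alg:main} and yields all of our upper bounds.

For a finitely supported signed measure $\nu$ on $[0,1]$, let $F_\nu(u)=\nu([0,u])$ and define
\[
\|\nu\|=\sup_{f\in\cF}\int f\,d\nu,\qquad |\nu|_\infty=\sup_{u\in[0,1]}|F_\nu(u)|,\qquad |\nu|_2^2=F_\nu(1)^2+\int_0^1F_\nu(u)^2\,du.
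\]
Then $\smCE(x,p)=\|\sum_t(x_t-p_t)\pt{p_t}\|$. Integration by parts gives $\int f\,d\nu=f(1)F_\nu(1)-\int_0^1f'F_\nu\,du$. Therefore
\begin{equation}\label{eq:norms}
\|\nu\|\le2|\nu|_\infty,\qquad \|\nu\|^2\le2|\nu|_2^2,
\end{equation}
and
\begin{equation}\label{eq:local}
\|\nu\|\le2^{-k}|\nu|_\infty\quad\text{if $\nu$ has total mass zero and is supported in a level-$k$ cell.}
\end{equation}

\begin{lemma}[Minimax]\label{lem:minimax}
Let $\psi:[0,T]\to\mathbb R$ be bounded and measurable, and let $v\in\mathbb R$. Suppose that for every distribution $P$ on $\{0,1\}^T$, some forecaster has $\EE[\psi(\smCE)]<v$ when $x\sim P$. Then a single forecaster has $\EE[\psi(\smCE)]<v$ on every fixed sequence.
\end{lemma}
\begin{proof}
Associate with each forecaster the vector of its values $\EE[\psi(\smCE(x,p))]$, indexed by $x\in\{0,1\}^T$. These vectors form a convex set, since forecasters can be mixed. Suppose that this set misses the open convex set $\{y:y_x<v\text{ for all }x\}$. A linear functional separating the two sets has nonnegative coefficients, and we can normalize it to a distribution $P$. Under $P$, every forecaster has value at least $v$. This is a contradiction.
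\end{proof}

\begin{lemma}[Sampling]\label{lem:sampling}
Let $Z_1,\dots,Z_m\sim\Samp(\rho)$ be independent, where $m\le n$ and $n\rho\ge1$. For $y_1,\dots,y_m\in[-1,1]$ and $L\ge6$, each of the inequalities
\[
\Big|\sum_i(Z_i-1)y_i\Big|\le L\sqrt{n/\rho},\qquad \sum_iZ_i\le2Ln
\]
fails with probability at most $2e^{-L}$.
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt{n/\rho}$. The first sum has variance at most $\sigma^2$, and its terms are bounded by $1/\rho\le\sigma$. Bernstein's inequality bounds the failure probability by $2\exp(-L^2/(2+2L/3))\le2e^{-L}$. The second inequality follows from the first with $y_i=1$, since $\sigma\le n$.
\end{proof}

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:range}, and run Algorithm~\ref{alg:main} on $x\sim P$. There are an event $\cE$ with $\PP(\cE^c)\le T^{-10}$ and random variables $X,Y\ge0$ such that
\[
\smCE(x,p)\le C_0RL^6+X+Y\quad\text{on }\cE,
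\]
where $C_0$ is universal, and
\[
\EE[X^2]\le8TR^{-1/4},\qquad \PP(Y>0)\le12T^2R^{-17/4},\qquad \EE[Y]\lesssim\sqrt L\,T/R.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Parameters.}
Condition~\eqref{eq:range} forces $T\ge L^{68}$, so $T$ is large. It also gives $R^2\le T\le R^{9/4}$ and $k_0<k_1$. There are at most $L$ levels from $k_0$ to $k_1$, and $2^{k_1}\le2TR^{-7/4}\le2T^{3/17}$.

Put $s=\sqrt{bL}\lesssim R^{3/4}\sqrt L$ and $\gamma=TR^{-5/2}$. For $k_0\le k<k_1$ we have $R^{1/4}\le2^k\le TR^{-7/4}$, and hence $n_k\le2^{1-k}TR^{-3/2}$. Substituting these bounds gives
\begin{equation}\label{eq:params}
\rho_k,\pi_k\le1,\quad \rho_k\pi_k=\gamma,\quad 2^k\rho_k\ge1,\quad n_k\pi_k\ge1,\quad \frac{2^k}{\rho_k}=R^{1/2},\quad \frac{n_k}{\pi_k}\le2R^{1/2}.
\end{equation}
Since $|\cJ|\le TR^{-3/2}$, there are at most $2^k+|\cJ|/n_k\le2^{k+1}$ groups at level $k$.

We regard all anchor positions and all variables $U_g,Z_{j,k}$ as drawn before play, indexed by level, cell and order of appearance. They are independent of $x$. The sequence $x$ determines the values $q_t$, the blocks and their noises. Together with the anchors, it determines the windows and the groups.

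For $j\in\cJ$ and $k_0\le k<k_1$, call $(j,k)$ \emph{closed} if $W_{j,k+1}$ is full, and \emph{open} otherwise. Because cells are nested, $W_{j,k}$ is full whenever $W_{j,k+1}$ is full.

\medskip\noindent\textbf{Step 2: Few repayments are in progress at any time.}
Let $t\in[T+1]$, and let $I$ be a level-$k$ cell with $k_0\le k\le k_1$. Call $j\in\cJ$ \emph{pending} in $I$ at time $t$ if $a_j\in I$, block $j$ ends before $t$, and $W_{j,k}$ has fewer than $b$ rounds before $t$. Let $m(t,I)$ be the number of such blocks.

Suppose that $j$ is pending, and let $\tau$ be the round that supplied its anchor. From $\tau$ to the end of block $j$ there are at most $2b$ visits to $I$, since they all lie in two consecutive blocks of one root cell. Fewer than $b$ further visits occur before $t$. Thus $\tau$ is among the last $3b$ visits to $I$ before $t$.

Each round can supply the anchor of only one block, and does so with probability $1/b$. Given $x$, the count $m(t,I)$ is therefore a sum of independent indicators with mean at most $3$. It follows that
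\begin{equation}\label{eq:pending}
\EE[m(t,I)]\le3,\qquad \PP(m(t,I)>L)\le e^{-L}\,\EE[e^{m(t,I)}]\le e^{6-L}.
\end{equation}
We will use this in two ways. If $t\in W_{j,k}$, then $j$ is pending at time $t$ in the level-$k$ cell containing $q_t$. If $(j,k)$ is open, then $j$ is pending at time $T+1$ in the level-$(k+1)$ cell containing $a_j$.

Next fix a root cell and a block index. Whether round $t$ belongs to this block is determined by $x_{<t}$, and at most $b$ rounds do. The Azuma--Hoeffding inequality gives $\PP(|z_j|>s)\le2e^{-2L}$, where $z_j=0$ if the block never starts.

Let $\cE_1$ be the event that $|z_j|\le s$ for all blocks and $m(t,I)\le L$ for all $t$ and $I$. It depends only on $x$ and the anchors. Each of the two families has at most $T^2$ members, so $\PP(\cE_1^c)\le T^{-17}$.

\medskip\noindent\textbf{Step 3: Decomposition of the residual.}
For $j\in\cJ$, define the repayments and the upgrades by
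\[
H_{j,k}=\frac{z_j}{b}\sum_{t\in W_{j,k}}\pt{q_t},\qquad D_{j,k}=H_{j,k+1}-H_{j,k}.
\]
The function $F_{H_{j,k}}$ takes values between $0$ and $z_j$, so $|D_{j,k}|_\infty\le|z_j|$. The measure $D_{j,k}$ is supported in the level-$k$ cell containing $a_j$, and it has total mass zero if $(j,k)$ is closed.

Let $\nu_t=\pt{p_t}-\pt{a_j}$ if $t$ lies in an anchored block $j$, and let $\nu_t=\pt{p_t}$ otherwise. In the following sums over pairs $(j,k)$, the letter $g$ denotes the level-$k$ group of $j$. Define
\begin{align*}
\nu^{\rm noise}&=\sum_t\zeta_t\nu_t,&
\nu^{\rm ideal}&=\sum_{j\text{ anchored}}z_j\pt{a_j}-\sum_{j\in\cJ}H_{j,k_0}-\sum_{(j,k)\text{ closed}}D_{j,k},\\
\nu^{\rm open}&=\sum_{(j,k)\text{ open}}(1-U_g)D_{j,k},&
\nu^{\rm closed}&=\sum_{(j,k)\text{ closed}}U_g(Z_{j,k}-1)D_{j,k},\\
\nu^{\rm rare}&=\sum_{(j,k)\text{ open}}U_gZ_{j,k}D_{j,k},&
\nu^{\rm shift}&=\sum_t\beta_t\big(\pt{p_t}-\pt{q_t}\big).
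\end{align*}
Suppose that $|\beta_t|\le\ell$ for all $t$, so that $x_t-p_t=\zeta_t-\beta_t$. By~\eqref{eq:shift},
\[
\sum_t\beta_t\pt{q_t}=\sum_{j\in\cJ}\Big(H_{j,k_0}+\sum_{k=k_0}^{k_1-1}w_{j,k}D_{j,k}\Big).
\]
Use the first expression in~\eqref{eq:two-ways} for closed pairs and the second for open pairs. This gives
\begin{equation}\label{eq:decomp}
\sum_t(x_t-p_t)\pt{p_t}=\nu^{\rm noise}+\nu^{\rm ideal}-\nu^{\rm closed}-\nu^{\rm open}-\nu^{\rm rare}-\nu^{\rm shift}.
\end{equation}
We set $X=\|\nu^{\rm noise}\|$ and $Y=\|\nu^{\rm rare}\|\,\ind\{\cE_1\}$.

\medskip\noindent\textbf{Step 4: The ideal forecaster.}
Work on $\cE_1$. Consider first an anchored block $j$ that is incomplete, or for which $W_{j,k_0}$ is not full. It is one of the last two blocks of its root cell and has no closed pairs. Its contribution to $\nu^{\rm ideal}$ has norm at most $2s$. Such blocks contribute at most $4s2^{k_0}$ in total.

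For every other anchored block, let $\kappa\le k_1$ be the largest level at which its window is full. Its closed upgrades telescope, so its contribution is $z_j\pt{a_j}-H_{j,\kappa}$. By~\eqref{eq:local}, this has norm at most $s2^{-\kappa}$. If $\kappa=k<k_1$, then $(j,k)$ is open, and Step~2 shows that there are at most $2^{k+1}L$ such blocks. Hence
\begin{equation}\label{eq:ideal}
\|\nu^{\rm ideal}\|\le4s2^{k_0}+2sL^2+s2^{-k_1}|\cJ|\lesssim s(R^{1/4}+L^2)\lesssim RL^3.
\end{equation}

\medskip\noindent\textbf{Step 5: The two sampling errors.}
Condition on $x$ and the anchors, and assume that $\cE_1$ holds. The measures $D_{j,k}$, the groups and the set of open pairs are now fixed, while the variables $U_g$ and $Z_{j,k}$ keep their independent laws. For a level-$k$ group $g$, let
\[
G_g=\sum_{j\in g:\,(j,k)\text{ closed}}(Z_{j,k}-1)D_{j,k},\qquad M_g=\sum_{j\in g:\,(j,k)\text{ open}}D_{j,k}.
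\]
The anchors in $g$ lie in two cells of level $k+1$. So $M_g$ has at most $2L$ terms, and $|M_g|_\infty\le2Ls$.

All these measures are supported on $\{q_1,\dots,q_T\}$, so it suffices to bound their distribution functions at these points. By~\eqref{eq:params}, Lemma~\ref{lem:sampling} applies with $(n,\rho)=(n_k,\pi_k)$ and with $(n,\rho)=(2^{k+1},\rho_k)$. We take a union bound over at most $T^2$ applications. With conditional probability at least $1-2T^{-18}$, the following hold at every level $k_0\le k<k_1$, where $g$ ranges over the level-$k$ groups:
\begin{align}
|G_g|_\infty&\le Ls\sqrt{n_k/\pi_k},& \sum_{j\in g}Z_{j,k}&\le2Ln_k\quad\text{for each }g,\label{eq:within}\\
\Big|\sum_g(1-U_g)M_g\Big|_\infty&\le2L^2s\sqrt{2^{k+1}/\rho_k},& \sum_gU_g&\le4L2^k.\label{eq:across}
\end{align}
Let $\cE$ be the event that $\cE_1$, \eqref{eq:within} and~\eqref{eq:across} all hold. Then $\PP(\cE^c)\le T^{-10}$.

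Each $G_g$ has total mass zero and is supported in one level-$k$ cell. On $\cE$, we therefore obtain from~\eqref{eq:norms}, \eqref{eq:local} and~\eqref{eq:params} that
\begin{align}
\|\nu^{\rm closed}\|&\le\sum_k\sum_gU_g\,2^{-k}|G_g|_\infty\lesssim L^3sR^{1/4}\lesssim RL^4,\label{eq:closed}\\
\|\nu^{\rm open}\|&\le2\sum_k\Big|\sum_g(1-U_g)M_g\Big|_\infty\lesssim L^3sR^{1/4}\lesssim RL^4.\label{eq:open}
\end{align}

\medskip\noindent\textbf{Step 6: The shifts.}
Work on $\cE$. Each weight equals $1$, $1-1/\rho_k$ or $1-1/\rho_k+1/\gamma$, so $|w_{j,k}|\le1/\gamma$. The coefficient of $\ind\{t\in W_{j,k}\}$ in~\eqref{eq:shift} is thus at most $2s/(b\gamma)$ in absolute value. By Step~2, a round lies in at most $L$ windows at each level. Therefore
\begin{equation}\label{eq:maxshift}
|\beta_t|\le\frac{2L^2s}{b\gamma}\le\frac{2L^{5/2}R^{7/4}}{T}\le2L^{-3/2}R^{-1/4}\le\ell,
\end{equation}
where the third inequality uses $R^2\le T/L^4$. In particular, \eqref{eq:decomp} holds on $\cE$.

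At each level, \eqref{eq:within} and~\eqref{eq:across} give
\[
\sum_{j\in\cJ}|w_{j,k}|\le|\cJ|+\sum_gU_g\sum_{j\in g}(1+Z_{j,k})\le|\cJ|+12L^22^kn_k\lesssim L^2TR^{-3/2}.
\]
Every window has at most $b$ rounds, so
\[
\sum_t|\beta_t|\le s\sum_{j\in\cJ}\Big(1+2\sum_k|w_{j,k}|\Big)\lesssim L^{7/2}TR^{-3/4}.
\]
Multiplying by the bound $2L^{5/2}R^{7/4}/T$ from~\eqref{eq:maxshift} yields
\begin{equation}\label{eq:shiftcost}
\|\nu^{\rm shift}\|\le\sum_t\beta_t^2\lesssim RL^6.
\end{equation}
Inserting~\eqref{eq:ideal}, \eqref{eq:closed}, \eqref{eq:open} and~\eqref{eq:shiftcost} into~\eqref{eq:decomp} proves the asserted bound on $\smCE$. It remains to estimate $X$ and $Y$.

\medskip\noindent\textbf{Step 7: The noise term.}
Here we do not condition on $\cE$. An anchor is taken from the preceding block, so $\nu_t$ is determined by $\xi$ and $x_{<t}$. Given these, $\zeta_t$ has mean zero and variance $q_t(1-q_t)$. The norm $|\cdot|_2$ comes from an inner product, so orthogonality of martingale differences and~\eqref{eq:norms} give
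\[
\EE[X^2]\le\sum_t\EE\big[2q_t(1-q_t)|\nu_t|_2^2\big].
\]
We bound the expression in brackets for the three kinds of round.
\begin{itemize}[leftmargin=*]
\item If $q_t$ lies in no root cell, then $q_t(1-q_t)\le\ell$ and $|\nu_t|_2^2\le2$. The expression is at most $4\ell$.
\item If $t$ lies in an anchored block $j$, then $|\nu_t|_2^2=|p_t-a_j|\le2\ell$. The expression is at most $\ell$.
\item If $t$ lies in the first block of a root cell, the expression is at most $1$. There are at most $b/\ell$ such rounds.
\end{itemize}
Thus $\EE[X^2]\le4\ell T+b/\ell\le4TR^{-1/4}+4R^{7/4}\le8TR^{-1/4}$.

\medskip\noindent\textbf{Step 8: The rare term.}
By~\eqref{eq:pending}, the expected number of open pairs is at most
\[
\sum_{k=k_0}^{k_1-1}3\cdot2^{k+1}\le6\cdot2^{k_1}\le12TR^{-7/4}.
\]
Given $x$ and the anchors, each product $U_gZ_{j,k}$ has mean $1$ and is nonzero with probability $\gamma$. A union bound gives $\PP(Y>0)\le12\gamma TR^{-7/4}=12T^2R^{-17/4}$. Finally, $\|D_{j,k}\|\le2s$ on $\cE_1$, so $\EE[Y]\le24sTR^{-7/4}\lesssim\sqrt L\,T/R$.
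\end{proof}

\subsection{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=(21T^2/\delta)^{4/17}\ge T^{8/17}$. If $R>\sqrt T/L^2$, the deterministic forecaster of Remark~\ref{rmk:distance} already has error $O(RL^2)$. Otherwise~\eqref{eq:range} holds. For every $P$, Lemma~\ref{lem:key} and Markov's inequality for $X^2$ give
\[
\PP\big(\smCE>C_0RL^6+R\big)\le T^{-10}+8TR^{-9/4}+12T^2R^{-17/4}<21T^2R^{-17/4}=\delta,
\]
where we used $R^2\le T$. Now apply Lemma~\ref{lem:minimax} with $\psi(y)=\ind\{y>C_0RL^6+R\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
For $\alpha\ge1$, the claim follows from~\eqref{eq:jigu}, monotonicity of $L^\alpha$ norms and Remark~\ref{rmk:distance}. Let $\alpha<1$. Since $\smCE\le T$, we have $\smCE^\alpha\ge T^{\alpha-1}\smCE$, so~\eqref{eq:jigu} gives the lower bound.

For the upper bound, let
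\[
R=T^{\frac{8-4\alpha}{17-9\alpha}}=T^{\frac12-\frac{1-\alpha}{34-18\alpha}}\ge T^{8/17}.
\]
As before, we may assume~\eqref{eq:range}. By H\"older's inequality and Lemma~\ref{lem:key},
\[
\EE[Y^\alpha]\le(\EE Y)^\alpha\,\PP(Y>0)^{1-\alpha}\lesssim L^{\alpha/2}\,T^{2-\alpha}R^{-\alpha-17(1-\alpha)/4}=L^{\alpha/2}R^\alpha.
\]
Also $\EE[X^\alpha]\le(\EE X^2)^{\alpha/2}\lesssim R^\alpha$, because $T\le R^{9/4}$. The function $y\mapsto y^\alpha$ is subadditive, so for every $P$,
\[
\EE[\smCE^\alpha]\le(C_0RL^6)^\alpha+\EE[X^\alpha]+\EE[Y^\alpha]+T^{\alpha-10}\lesssim(RL^6)^\alpha.
\]
Lemma~\ref{lem:minimax} with $\psi(y)=y^\alpha$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distance}]
The lower bounds, the case $\alpha\ge1$ and all claims about $\LowerCalDist$ follow from Remark~\ref{rmk:distance}. For the remaining bounds on $\CalDist$, let $m=\lceil T^{1/3}\rceil$. Run the given forecaster, and independently round each $p_t$ to one of its two neighbors $\hat p_t$ in $\{0,1/m,\dots,1\}$, so that $\hat p_t$ has mean $p_t$.

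Condition on $x$ and $p$, and put $\omega_t=(x_t-\hat p_t)\pt{\hat p_t}$. For $f\in\cF$, let $\bar f\in\cF$ be its linear interpolation on the grid. Then
\[
\EE\int f\,d\omega_t=\bar f(p_t)(x_t-p_t)+\EE\big[(f(\hat p_t)-f(p_t))(p_t-\hat p_t)\big].
\]
Hence $\|\sum_t\EE\omega_t\|\le\smCE(x,p)+T/m^2$.

The variance of $F_{\omega_t}(u)$ is zero to the left of the two neighbors, at most $1$ between them, and at most $m^{-2}$ from the right neighbor onward. By independence and~\eqref{eq:norms}, the variable $X'=\|\sum_t(\omega_t-\EE\omega_t)\|$ satisfies $\EE[X'^2]\le6T/m\le6T^{2/3}$. Since $\hat p$ takes at most $m+1$ values, \eqref{eq:distances} gives
\[
\CalDist(x,\hat p)\lesssim\smCE(x,p)+T^{1/3}+X'.
\]
This proves the moment bound, because $\EE[X'^\alpha]\lesssim T^{\alpha/3}$.

For the quantile bound, suppose first that $\delta\ge T^{-1/8}$. Then $X'\lesssim T^{1/3}\delta^{-1/2}\le T^{8/17}$ with probability at least $1-\delta/2$, and we apply Theorem~\ref{thm:main} with $\delta/2$. If $\delta<T^{-1/8}$, then $T^{8/17}\delta^{-4/17}>\sqrt T$, and the deterministic forecaster of Remark~\ref{rmk:distance} suffices.
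\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
\begin{proof}
Let $\tau$ be the first round with $|S_\tau|\ge r$, or $T$ if there is none. If the threshold is reached, the constant continuation ensures that $\smCE\ge|S_T|\ge\sqrt T/3$.

For $t\le\tau$, write $q_t=1/2+\lambda S_{t-1}\in(1/4,3/4)$, $\zeta_t=x_t-q_t$, $d_t=q_t-p_t$ and $\Delta_t=x_t-p_t=\zeta_t+d_t$. Since $|\zeta_t|\ge1/4$, we have $\Delta_t^2\ge\zeta_t^2/2-d_t^2\ge1/32-d_t^2$. Using $1/2-p_t=d_t-\lambda S_{t-1}$ and $\lambda\le1$, we get
\[
(1/2-p_t)\Delta_t+\frac\lambda2(S_t^2-S_{t-1}^2)=d_t\Delta_t+\frac\lambda2\Delta_t^2\ge\frac{\lambda}{64}+\frac{d_t^2}{2}+d_t\zeta_t.
\]
Let $G=\sum_{t\le\tau}(d_t^2/2+d_t\zeta_t)$. On $\{t\le\tau\}$, Hoeffding's lemma gives $\EE[\exp(-4d_t\zeta_t)\mid\xi,x_{<t}]\le\exp(2d_t^2)$. Hence $\EE[\exp(-4G)]\le1$, and
\[
\PP(G<-\lambda T/128)\le\exp(-\lambda T/32)=\exp(-3\sqrt T/128).
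\]
Suppose that $G\ge-\lambda T/128$ and that the threshold is never reached. Then $\tau=T$ and $\lambda|S_T|\le1/4$. Summing the one-round inequality gives
\[
A_T+\frac18|S_T|\ge A_T+\frac\lambda2S_T^2\ge\frac{\lambda T}{128}=\frac{3}{512}\sqrt T.
\]
The left side is the score of one of the tests $u\mapsto1/2-u\pm1/8$, and both belong to $\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oblivious}}\label{app:oblivious}
\begin{proof}
Let $K$ be a sufficiently large universal constant, and set
\[
c=K^{-4},\qquad r=c\min\{(T/\delta)^{1/3},\sqrt T\},\qquad \lambda=Kr/T,\qquad \varepsilon=K\lambda r.
\]
Then $r\ge1$ and $\lambda\le\varepsilon\le K^2c^2\le1/4$. Suppose that some forecaster has $\PP(\smCE>r)\le\delta$ on every fixed sequence. We derive a contradiction.

\medskip\noindent\textbf{Step 1: Large residuals are rare.}
Any prefix of length $t$ can be continued with ones, which gives $S_T\ge S_t$, or with zeros, which gives $S_T\le S_t$. The law of $S_t$ depends only on the prefix, and $\smCE\ge|S_T|$. Hence $\PP(|S_t|>r)\le2\delta$ on every sequence. Writing $\chi_t=\ind\{|S_{t-1}|>r\}$, we have $\EE\sum_t\chi_t\le2\delta T$ against every oblivious adversary.

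\medskip\noindent\textbf{Step 2: The outcome distribution.}
Start with $y_1=0$. Draw $x_t$ with mean $q_t=1/2+y_t$, let $\zeta_t=x_t-q_t$, and set
\[
h_t=(y_t+\lambda\zeta_t)\ind\{|y_t+\lambda\zeta_t|>\varepsilon\},\qquad y_{t+1}=y_t+\lambda\zeta_t-h_t.
\]
This adversary is oblivious. It satisfies $|y_t|\le\varepsilon$, and so $\zeta_t^2\ge1/16$. Summing expectations in the identity $y_{t+1}^2+h_t^2=(y_t+\lambda\zeta_t)^2$ gives $\EE\sum_th_t^2\le\lambda^2T$. Therefore $\EE\sum_t|h_t|\le\lambda^2T/\varepsilon$.

\medskip\noindent\textbf{Step 3: Truncating the residual.}
Let $\phi$ be the odd function whose derivative equals $1$ on $[0,2r]$, decreases linearly to $0$ on $[2r,3r]$, and vanishes afterwards. Put $\phi_t=\phi(S_t)$, so that $\phi_0=0$ and $|\phi_t|\le3r$. Put $\theta_t=1-\phi'(S_{t-1})\in[0,\chi_t]$, $d_t=q_t-p_t$ and $\Delta_t=x_t-p_t=\zeta_t+d_t$. Then
\begin{equation}\label{eq:truncate}
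\Delta_t=\phi_t-\phi_{t-1}+\theta_t\Delta_t+\eta_t,\qquad|\eta_t|\le\chi_t/r.
\end{equation}
Indeed, if $\chi_t=0$, then $S_{t-1}$ and $S_t$ lie in $[-2r,2r]$, where $\phi$ is the identity. Otherwise, the bound holds because $\phi'$ is $(1/r)$-Lipschitz.

We have $A_T=\sum_td_t\Delta_t-\sum_ty_t\Delta_t$, and we substitute~\eqref{eq:truncate} into the second sum. Summation by parts gives
\[
-\sum_ty_t(\phi_t-\phi_{t-1})=\lambda\sum_t\zeta_t\phi_t-\sum_th_t\phi_t-y_{T+1}\phi_T.
\]
Moreover, by~\eqref{eq:truncate} and the inequality $|y_t\theta_td_t|\le(d_t^2+\varepsilon^2\chi_t)/2$,
\begin{align*}
\zeta_t\phi_t&\ge\zeta_t\phi_{t-1}+\tfrac1{16}+d_t\zeta_t-2\chi_t,\\
-y_t(\theta_t\Delta_t+\eta_t)&\ge-\tfrac12d_t^2-y_t\theta_t\zeta_t-(\varepsilon^2+\varepsilon/r)\chi_t.
\end{align*}
Combining these three relations yields $A_T\ge\lambda T/16+G-\Gamma$, where
\begin{align*}
G&=\sum_t\Big(\tfrac12d_t^2+(1+\lambda)d_t\zeta_t\Big),\\
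\Gamma&=\Big|\sum_t(\lambda\phi_{t-1}-y_t\theta_t)\zeta_t\Big|+3r\Big(\varepsilon+\sum_t|h_t|\Big)+\Big(2\lambda+\varepsilon^2+\frac\varepsilon r\Big)\sum_t\chi_t.
\end{align*}

\medskip\noindent\textbf{Step 4: The drift dominates.}
Since $(1+\lambda)^2/8\le1/2$, Hoeffding's lemma gives $\EE[\exp(-G)]\le1$. Thus $\PP(G<-2)\le e^{-2}$.

The first sum in $\Gamma$ is a martingale with increments bounded by $3\lambda r+\varepsilon\le2\varepsilon$. Together with Steps~1 and~2, this gives
\begin{align*}
\frac{\EE\Gamma}{\lambda T}&\lesssim\frac{\varepsilon\sqrt T+r\varepsilon+r\lambda^2T/\varepsilon+\delta T(\lambda+\varepsilon^2+\varepsilon/r)}{\lambda T}\\
&=\frac{Kr}{\sqrt T}+\frac{Kr^2}{T}+\frac1K+\delta+\frac{K^3\delta r^3}{T}+K\delta\lesssim\frac1K.
\end{align*}
For large $K$, Markov's inequality shows that $\PP(\Gamma>\lambda T/32)\le1/4$. So with probability at least $3/4-e^{-2}>1/2$,
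\[
\smCE(x,p)\ge A_T\ge\frac{\lambda T}{32}-2=\frac{Kr}{32}-2>r.
\]
Averaging the assumed guarantee over $x$ bounds the same probability by $\delta<1/2$. This is the required contradiction.
\end{proof}

\end{document}
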